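# On-line Learning of Binary Relations with Short Hypotheses: The Number of Bits per Word Needed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A binary relation between $n$ row words and $m\le n$ column words, with $k$ row types and $l$ column types, can be written down in about $\log k+\log l$ bits per row. A learner with unlimited time can predict it on-line using hypotheses of that length. We determine how long the hypotheses of a polynomial-time learner must be, when an adversary selects the pairs and hypotheses may use *any* representation. We assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $n$ be a fixed power of $m$, and fix $k,l\ge16$ and the number $b\ge 6$ of bits per row. Put $\kappa=\min(k,l)$.

We show that $\Theta(\kappa)$ bits per row are necessary and sufficient for any fixed error rate in $(0,1/2)$, even on noiseless data. For $b\le\kappa$, the best advantage over random guessing is $\Theta(\sqrt{b/\kappa})$. If an arbitrarily small fraction of exceptions is allowed, the best error rate for all $b$ is $\Phi(-\Theta(\sqrt{b/\kappa}))$, where $\Phi$ is the normal distribution function. Two further results use conjectures whose proofs were recently announced. Under the 2-to-1 Conjecture with perfect completeness, the last formula also holds without exceptions. Under the Unique Games Conjecture, with exceptions allowed, $n\ge m^2$, $l=k$ and $b=\beta k$, the best error rate tends to exactly $\Phi(-\sqrt{2\beta\ln2})$ as $k$ grows through powers of two.

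## 1 Introduction

One reason to group words into classes is economy. If a lexical relation depends only on the classes of its two arguments, then a dictionary needs just one class label per word, together with a small table. It is natural to ask whether a learning algorithm can deliver this economy.

On-line learning of relations with few row types was introduced by Goldman, Rivest and Schapire [GRS93], and Goldman and Warmuth [GW93] treated it by weighted majority voting. Abe, Li and Nakamura [ALN95] extended the model to $(k,l)$-relations, which have $k$ row types and $l$ column types. Their algorithms keep a weight for every pair of words. In experiments on compound nouns the predictions were good, yet the weights showed no clear clusters. They observed that such algorithms appear to get around the clustering problem rather than solve it.

Later algorithms have far better mistake bounds, and they do not produce clusters either. With $\kappa=\min(k,l)$, Herbster, Pasteris and Pontil [HPP16] obtained $O(\kappa(n+m)\log(n+m))$ mistakes. The log-determinant regularizer removes the logarithm [Chr14, LMHT20]. This leaves open whether an efficient learner could predict with something as small as a clustering, perhaps in a quite different form.

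In this paper we show that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we find the trade-off between size and accuracy. We fix $k,l\ge16$ and $b\ge6$, and let an adversary choose the pairs. The learner's hypotheses have $bn$ bits and are otherwise arbitrary. They may be clusterings, quantized word vectors, networks or programs. For *pure* relations, those without exceptions, we prove that the best error rate in polynomial time lies between
$$\frac12-2\sqrt{b/\kappa}\qquad\text{and}\qquad\Phi\Big(-\frac18\sqrt{b/\kappa}\Big).$$
For $k=l$, then, $O(\log k)$ bits per word describe the relation exactly, but an efficient learner needs $\Omega(k)$ bits per word to be right 51 per cent of the time. The same lower bound applies to the learner's memory. It also follows that an efficiently computed clustering with this accuracy needs $2^{\Omega(k)}$ clusters in the worst case.

For *almost pure* relations, where an arbitrarily small fraction of the trials may be exceptions, we prove the lower bound $\Phi(-6\sqrt{b/\kappa})$. This matches the upper bound for all $b$, up to a constant factor in $b$. It extends to pure relations under the 2-to-1 Conjecture with perfect completeness. Under the Unique Games Conjecture we also find the constant. For almost pure $(k,k)$-relations with $n\ge m^2$ and $b=\beta k$, the best error rate tends to $\Phi(-\sqrt{2\beta\ln 2})$ as $k$ grows through powers of two. In that setting 85 per cent accuracy costs about $0.77k$ bits per row, and 99 per cent costs about $3.9k$. Proofs of both conjectures have been announced in preprints [OAI26a, OAI26b]. We keep them as explicit hypotheses, and the other results do not use them.

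Classical NP-hardness results for learning fix the form of the hypothesis [PV88]. For instance, the hardness of approximate graph coloring [Hua13, WŽ20] gives an exponential gap for row clusterings that fit the data exactly. It does not address approximate fits or other predictors. The closest work in spirit is that of Hirahara [Hir22], who proved that learning short programs is NP-hard. We borrow his idea of attaching random data to an instance, so that description length measures the quality of a solution. The contribution here is a tight trade-off for a fixed natural class. We claim no mistake lower bound for learners whose hypotheses have unrestricted length, and there are known obstacles to deriving such bounds from NP-hardness [ABX08].

Our algorithms combine the log-determinant method with the rounding schemes of [GW95] and [FJ97, KMS98]. The main work is in the lower bounds, which have three parts.

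- We reduce arbitrary hypotheses to the question of how many rows a single row pattern can explain.
- We construct noiseless hard instances from Chan's proof system [Cha16]. We give a short proof of the case of his theorem that we need. We then sparsify the instance until its errors form a forest, which two extra row types can absorb.
- We obtain the Gaussian bounds from a long code reduction in the style of [KKMO07, DMR09], analyzed with Mossel's theorem [Mos10].

## 2 On-line Learning Model with Short Hypotheses

Labels are $\pm1$, and $\log$ is to the base 2. Let $|X|=n$ and $|Y|=m$, where $n=m^\alpha$ for a fixed integer $\alpha\ge1$. A function $R:X\times Y\to\{\pm1\}$ is a *$(k,l)$-relation* if its matrix has at most $k$ distinct rows and at most $l$ distinct columns. We write $\kappa=\min(k,l)$. The parameters $k,l,b$ are constants, and $m$ grows.

A session is a sequence of $T$ distinct labeled pairs, chosen independently of the learner's random bits. Before each trial the learner selects a hypothesis $h:X\times Y\to\{\pm1\}$. It then receives a pair $(i,j)$, predicts $h(i,j)$, and is told the label. It is a *polynomial-time* learner if each trial takes time polynomial in $n$.

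The learner *uses $b$ bits per row* if its hypotheses always come from a family of at most $2^{bn}$ functions. The family may depend on $n$, $m$ and the learner's random bits, but not on the data. No other restriction is placed on it. In particular, a learner that retains at most $bn-\log(nm)$ bits between trials uses $b$ bits per row, since its state and the trial number index its prediction rule.

A learner *achieves error rate $\varepsilon$ on pure relations* if there is a $\delta\in(0,1)$ such that its expected number of mistakes is at most
$$\varepsilon T+O\big((nm)^{1-\delta}\big)\tag{1}$$
in every session labeled by a $(k,l)$-relation. The second term is a generous allowance for the cost of learning. The learner achieves rate $\varepsilon$ on *almost pure* relations if, for some $\eta_0>0$, the bound (1) holds whenever the labels agree with a $(k,l)$-relation on all but $\eta_0T$ trials.

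We let $\varepsilon_{\rm pure}(k,l,b)$ and $\varepsilon_{\rm almost}(k,l,b)$ be the infima of the rates achieved by polynomial-time learners using $b$ bits per row. Clearly $\varepsilon_{\rm pure}\le\varepsilon_{\rm almost}$.

Without the time limit, both infima would be zero for $b=\log k+\log l+1$. There are at most $2^{kl}k^nl^m$ relations. Randomized weighted majority over them [LW94] uses one relation at a time, and makes $O(z+n)$ expected mistakes when there are $z$ exceptions.

## 3 Prediction Algorithms Based on Rounding

Both of our algorithms maintain a unit vector for each word, and round these vectors to a short hypothesis before each trial. Let $\mathcal K$ be the set of positive semidefinite matrices with unit diagonal, indexed by the disjoint union of $X$ and $Y$. Put $\gamma=1/\sqrt\kappa$, and let $\omega\in(0,1)$ be a parameter.

**Algorithm** *Vectors*$(\omega)$
Initialize the list $\mathcal L$ of stored examples to be empty.
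**Do** for each trial:

1. Let $Q\in\mathcal K$ maximize $\ln\det(I+Q)+\frac{\omega\gamma}{8}\sum_{(i,j,y)\in\mathcal L}yQ_{ij}$.
2. Find unit vectors $\mathbf r_i,\mathbf c_j$ with $\langle\mathbf r_i,\mathbf c_j\rangle=Q_{ij}$.
3. Obtain $h$ from one of the two rules below, using fresh randomness.
4. Receive $(i,j)$, predict $h(i,j)$, and receive the label $y$.
5. **If** $yQ_{ij}<(1-\omega)\gamma$, **then** add $(i,j,y)$ to $\mathcal L$.

**End Do**

**Rule** *Vote*
Let $s$ be the largest odd integer with $s\le b/2$, and draw standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_s$. Each word stores the signs of its $s$ inner products with them. The value $h(i,j)$ is the majority of the products $\operatorname{sgn}\langle\mathbf g_p,\mathbf r_i\rangle\operatorname{sgn}\langle\mathbf g_p,\mathbf c_j\rangle$.

**Rule** *Best* (for $\alpha\ge2$)
Draw $K=2^{\lfloor b\rfloor-2}$ standard Gaussian vectors. Each column stores all of its $K$ signs. Row $i$ stores the index $p$ maximizing $|\langle\mathbf g_p,\mathbf r_i\rangle|$, and the sign of that inner product. The value $h(i,j)$ is the product of the two signs with index $p$.

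Rule Vote uses $s(n+m)\le bn$ bits. Rule Best uses at most $(b-1)n+Km\le bn$ bits once $m\ge K$. For smaller $m$ we predict a constant, which (1) absorbs. The optimization is a convex program. Solving it and sampling to sufficiently small inverse polynomial error takes polynomial time and does not affect (1), so we analyze the exact version.

## 4 Theoretical Performance Analysis

**Theorem 4.1** *For all $k,l$ and all $b\ge6$,*
$$\varepsilon_{\rm almost}(k,l,b)\le\Phi\Big(-\frac18\sqrt{b/\kappa}\Big).$$
*If $\alpha\ge2$, then for every fixed $\beta>0$,*
$$\limsup_{k\to\infty}\varepsilon_{\rm almost}(k,k,\beta k)\le\Phi\big(-\sqrt{2\beta\ln2}\big).$$

(Proof) We first bound the number of stored examples. This is the usual log-determinant analysis [Chr14, LMHT20], included for completeness.

**Lemma 4.1** *If the labels agree with a $(k,l)$-relation $R$ on all but $z$ trials, then $|\mathcal L|\le4z/\omega+16\kappa(n+m)/\omega^2$.*

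(Proof) Suppose $\kappa=k$; the other case is symmetric. Give each row the basis vector of its type. Give each column its vector of $k$ labels, multiplied by $\gamma$. The Gram matrix $Q^*$ lies in $\mathcal K$ and satisfies $Q^*_{ij}=\gamma R(i,j)$.

The function $-\ln\det(I+Q)$ varies by at most $n+m$ on $\mathcal K$. With $A=I+Q$, its second derivative in the direction $H$ is
$$\|A^{-1/2}HA^{-1/2}\|_F^2\ge\max_{i,j}\frac{H_{ij}^2}{A_{ii}A_{jj}}=\frac14\max_{i,j}H_{ij}^2 .$$
Put $\lambda=\omega\gamma/8$ and $M=|\mathcal L|$. Following the regularized leader therefore has regret at most $(n+m)/\lambda+4\lambda M$ on the stored examples [SS12, Theorem 2.11]. On these examples $Q^*$ gains at least $\gamma(M-2z)$, while the algorithm gains at most $(1-\omega)\gamma M$. Hence
$$\omega\gamma M-2\gamma z\le (n+m)/\lambda+4\lambda M,$$
which rearranges to the claim. □

Since $n=(nm)^{\alpha/(\alpha+1)}$ and $\eta_0$ may be arbitrarily small, the stored trials do not affect the infimum of the rates. It remains to bound the probability of a mistake when $y\langle\mathbf r_i,\mathbf c_j\rangle\ge(1-\omega)\gamma$.

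For Rule Vote take $\omega=1/2$. The $s$ products are independent, and each is correct with probability at least $1/2+\arcsin(\gamma/2)/\pi\ge1/2+\gamma/(2\pi)$. So the error probability is at most the probability that the median of $s$ uniform points of $[-1/2,1/2]$ exceeds $\gamma/(2\pi)$.

This median has density proportional to $(1-4x^2)^{(s-1)/2}$. The ratio of that function to $e^{-2(s-1)x^2}$ decreases in $|x|$. The tail of the median is therefore at most that of a centered Gaussian of variance $1/(4(s-1))$, which gives the bound $\Phi(-\gamma\sqrt{s-1}/\pi)$. The first claim follows from $s-1\ge b/5$ and $\pi\sqrt5<8$.

For Rule Best let $G^*=\max_p|\langle\mathbf g_p,\mathbf r_i\rangle|$. The component of the selected vector orthogonal to $\mathbf r_i$ is still standard Gaussian, independently of $G^*$. Hence the error probability is at most $\mathbb E\,\Phi(-(1-\omega)\gamma G^*)$. As $K$ grows, $G^*/\sqrt{2\ln K}\to1$ in probability. With $b=\beta k$ and $\gamma=1/\sqrt k$, the bound tends to $\Phi(-(1-\omega)\sqrt{2\beta\ln2})$. Now let $\omega\to0$. □

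## 5 Lower Bounds for Arbitrary Representations

We begin with the results and hypotheses that we use. A *game* consists of a distribution on the edges $(v,v')$ of a bipartite graph with sides $V,V'$, label sets $[L]$ and $[L']$, and a map $\pi:[L']\to[L]$ for each edge. A labeling $\Lambda$ satisfies an edge if $\pi(\Lambda(v'))=\Lambda(v)$. The *value* is the largest probability of satisfying an edge. The game is *$t$-to-1* if every set $\pi^{-1}(i)$ has at most $t$ elements.

Each statement below asserts, for every $\zeta>0$, a polynomial-time reduction from 3SAT to games with label sets of constant size. In each of them, unsatisfiable formulas give value at most $\zeta$.

- **(L)** The graph is biregular, edges are uniform, and satisfiable formulas give value $1$.
- **(T)** The game is 2-to-1, and satisfiable formulas give value at least $1-\zeta$.
- **(P)** The game is 2-to-1, and satisfiable formulas give value $1$.
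- **(U)** The game is 1-to-1, and satisfiable formulas give value at least $1-\zeta$.

Statements (L) [ALM+98, Raz98] and (T) [DKK+18, KMS23] are published theorems. Statements (P) and (U) are Khot's conjectures [Kho02], with proofs announced in [OAI26a] and [OAI26b] respectively.

**Theorem 5.1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\kappa\ge16$.*

*(a) For every $b>0$, $\ \varepsilon_{\rm pure}(k,l,b)\ge\frac12-2\sqrt{b/\kappa}$.*

*(b) For every $b\ge6$, $\ \varepsilon_{\rm almost}(k,l,b)\ge\Phi(-6\sqrt{b/\kappa})$. If (P) holds, the same bound holds for $\varepsilon_{\rm pure}$.*

*(c) If (U) holds, $\alpha\ge2$ and $\beta>0$ is fixed, then as $k\to\infty$ through powers of two,*
$$\varepsilon_{\rm almost}(k,k,\beta k)\longrightarrow\Phi\big(-\sqrt{2\beta\ln2}\big).$$

The proof occupies the rest of this section. Terms $o(1)$ tend to zero with the size of the formula.

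### 5.1 From Row Patterns to Arbitrary Hypotheses

A *template* is an explicitly listed distribution on triples $(u,w,y)\in U\times W\times\{\pm1\}$. It is *$\eta$-realizable* if some $(k,l)$-relation $R$ on $U\times W$ has $\Pr[R(u,w)\ne y]\le\eta$. For a row pattern $g:W\to\{\pm1\}$, let
$$e_g(u)=\Pr[g(w)\ne y\mid u].$$
Let $Z$ be a random variable with values in $[0,1]$. The template is *$(Z,\xi)$-hard* if
$$\mathbb E_u\,(s-e_g(u))_+\le\mathbb E\,(s-Z)_++\xi\qquad\text{for all $g$ and all $s\ge0$.}\tag{2}$$
Informally, no single pattern explains more rows than it would if its error on a row were distributed as $Z$.

We call $Z$ a *barrier for almost pure relations* if the following holds for all $\xi,\eta>0$. There is a randomized polynomial-time map from formulas to templates which, with probability $1-o(1)$, sends a satisfiable formula to an $\eta$-realizable template and an unsatisfiable one to a $(Z,\xi)$-hard template. If this holds with $\eta=0$, then $Z$ is a *barrier for pure relations*.

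**Lemma 5.1** *Let $Z$ be a barrier for pure (respectively, almost pure) relations. Suppose that for some $\theta>0$,*
$$\mathbb E\,e^{\theta(\varepsilon-Z)}<2^{-b}.\tag{3}$$
*If a polynomial-time learner using $b$ bits per row achieves rate $\varepsilon$ on pure (respectively, almost pure) relations, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(Proof) For $x\ge0$ we have $e^{-\theta x}=\int_0^\infty\theta^2e^{-\theta s}(s-x)_+\,ds$. So (2) implies
$$\mathbb E_u\,e^{-\theta e_g(u)}\le\mathbb E\,e^{-\theta Z}+\theta\xi.\tag{4}$$
By (3) we can choose $\varepsilon'>\varepsilon$ and $\xi>0$ with
$$\lambda:=e^{\theta\varepsilon'}\big(\mathbb E\,e^{-\theta Z}+\theta\xi\big)<2^{-b}.$$
Let $\delta$ and $\eta_0$ be the learner's constants. Take $\eta=0$ in the pure case and $\eta=\eta_0(\varepsilon'-\varepsilon)/4$ otherwise. Given a formula, construct its template.

*The session.* Replace each $w\in W$ by $m_0$ copies, so that $m=|W|m_0$. Put $n=m^\alpha$ and $T=\lceil(nm)^{1-\delta/2}\rceil$. Choose $m_0$ polynomially large, so that $T|W|/(nm)=o(1)$. Assign to the rows independent elements $u_1,\dots,u_n$, drawn from the marginal of the template on $U$.

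A *draw* picks a uniform row $i$, samples $(w,y)$ from the template given $u_i$, picks a uniform copy $j$ of $w$, and returns $(i,j)$ with label $y$. We run the learner for $T$ trials, redrawing whenever a pair repeats. Each pair has probability at most $|W|/(nm)$. So, given the $u_i$ and the past, each trial is within total variation distance $o(1)$ of a fresh draw.

*Satisfiable formulas.* The relation that realizes the template induces a $(k,l)$-relation on $X\times Y$. In the pure case it labels every trial correctly. Otherwise the expected fraction of exceptions is at most $\eta+o(1)$. By Markov's inequality this fraction exceeds $\eta_0$ with probability at most $(\varepsilon'-\varepsilon)/4+o(1)$. By (1), the expected fraction of mistakes is at most $\varepsilon+(\varepsilon'-\varepsilon)/4+o(1)$.

*Unsatisfiable formulas.* Fix a hard template, the learner's random bits, and one hypothesis $h$ from its family. The error of $h$ on a draw is $\frac1n\sum_ie_i(u_i)$. Here $e_i$ is the average of $e_g$ over the patterns $g$ obtained by reading $h(i,\cdot)$ at one random copy of each $w$.

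By convexity, (4) also holds for $e_i$. Independence of the $u_i$ and Markov's inequality give
$$\Pr\Big[\frac1n\sum_ie_i(u_i)\le\varepsilon'\Big]\le\lambda^n.$$
Thus, except with probability $(2^b\lambda)^n=o(1)$, every hypothesis in the family has error greater than $\varepsilon'$. The learner selects its hypothesis before it sees the pair, so its expected fraction of mistakes is at least $\varepsilon'-o(1)$.

The two expectations differ by a constant. Averaging a constant number of independent runs therefore decides satisfiability. □

### 5.2 A Barrier for Pure Relations

**Lemma 5.2** *Let $d\ge4$ be a power of two with $4d\le\kappa$. Then $Z=\mathrm{Bin}(d,1/2)/d$ is a barrier for pure $(k,l)$-relations.*

(Proof) Identify $[d]$ with a vector space over $\mathbb F_2$. Let $C\subset\{\pm1\}^d$ consist of the $2d$ words $c\mapsto\pm(-1)^{a\cdot c}$. This code is closed under coordinatewise products. Any three coordinates of a uniform codeword are independent and uniform.

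*Step 1: Chan's experiment.* Take a game from (L) and a noise rate $\nu\in(0,1)$. Following [Cha16], perform the following steps independently for each round $h\in[d]$.

1. Pick an edge $(v,v')$ with its map $\pi$, and a uniform $x\in\{\pm1\}^L$.
2. Independently for each $j\in[L']$, pick a uniform codeword $(z_1(j),\dots,z_d(j))\in C$ subject to $z_h(j)=x(\pi(j))$.
3. For $c\ne h$, obtain $\tilde z_c$ from $z_c$ by resampling each bit with probability $\nu$.
4. Pick uniform signs $s_1,\dots,s_d$. Send $(v,s_hx)$ to position $h$, and send $(v',s_c\tilde z_c)$ to each position $c\ne h$.

Let $w_c$ be the list of the $d$ messages sent to position $c$, and let $y_c$ be the product of its $d$ signs. By biregularity, $w_c$ is uniform on a set $W_c$. All these sets have the same size $N$, which is polynomial in the size of the formula and which we may assume tends to infinity.

*Step 2: satisfiable formulas.* Fix a labeling $\Lambda$ that satisfies every edge. Let $F(w_c)$ be the product, over the messages in $w_c$, of the bit indexed by the label of the message's vertex. Call an outcome *spoiled* if in some round a bit with index $\Lambda(v')$ was resampled. If the outcome is not spoiled, then $(y_cF(w_c))_c$ is a product of $d$ codewords, and so
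$$(y_cF(w_c))_{c\in[d]}\in C.\tag{5}$$
Given the edges and the set of resampled places, the strings in any one $w_c$ are uniform. Conditioning on $w_c$ and the edges therefore leaves the distribution of those places unchanged. Hence, for each $c$,
$$\Pr[\text{spoiled}\mid w_c]\le d^2\nu.\tag{6}$$

*Step 3: unsatisfiable formulas.* We claim that for every $\delta_1>0$, if $\zeta$ is small enough in terms of $d,\nu,\delta_1$, then
$$\Big|\mathbb E\prod_{c\in S}y_cF_c(w_c)\Big|\le\delta_1\tag{7}$$
for all nonempty $S\subseteq[d]$ and all $F_c:W_c\to[-1,1]$.

Choose $h\in S$ and condition on all rounds other than $h$, absorbing their signs into the $F_c$. Define
$$f_v(x)=\mathbb E_s[sF_h(v,sx)],\qquad g_{v',c}(z)=\mathbb E_{s,\tilde z}[sF_c(v',s\tilde z)],$$
$$H_{v'}(z)=\mathbb E\Big[\prod_{c\in S\setminus\{h\}}g_{v',c}(z_c)\ \Big|\ z_h=z\Big].$$
In the last definition the codewords for different $j$ are independent and uniform before conditioning. Thus $H_{v'}$ is defined on all of $\{\pm1\}^{L'}$ and does not depend on $v$. The expectation to be bounded is $\mathbb E[f_v(x)H_{v'}(x\circ\pi)]$.

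We show that $H_{v'}$ is uniformly close to a function of few coordinates. Fix $j$ and write $g_{v',c}=A_c+z_c(j)D_c$. Here $A_c$ and $D_c$ do not depend on coordinate $j$, and have absolute value at most 1. Put $I_j=\sum_c\|D_c\|_2^2$. Each $g_{v',c}$ is a bounded function smoothed by noise, so its Fourier expansion gives
$$\sum_jI_j\le d\max_{i\ge1}\,i(1-\nu)^{2i}\le d/\nu.$$

Expand the product in $H_{v'}$ according to the set of positions that contribute $z_c(j)D_c$. The term for the empty set does not depend on $z(j)$. Given $z_h$, the other strings are uniform and pairwise independent, so the terms for sets of size one or two vanish. Any other term involves three distinct positions $c,c',c''$. By pairwise independence again, its absolute value is at most
$$\mathbb E|D_cD_{c'}D_{c''}|\le\|D_cD_{c'}\|_2\|D_{c''}\|_2=\|D_c\|_2\|D_{c'}\|_2\|D_{c''}\|_2\le I_j^{3/2}.$$
So flipping $z(j)$ changes $H_{v'}$ by at most $2^dI_j^{3/2}$, at every point.

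For $\tau>0$ let $J_{v'}=\{j:I_j>\tau\}$, a set of size at most $d/(\nu\tau)$. Setting all coordinates outside $J_{v'}$ to 1 changes $H_{v'}$ by at most $2^dd\sqrt\tau/\nu$. The resulting function of $x\circ\pi$ is bounded by 1, and depends only on the coordinates of $x$ in $\pi(J_{v'})$. Since $f_v$ is odd, its correlation with this function is at most $\sqrt{p_{vv'}}$ in absolute value, where
$$p_{vv'}=\sum_{\emptyset\ne A\subseteq\pi(J_{v'})}\hat f_v(A)^2.$$

Now label $v$ by drawing $A$ with probability $\hat f_v(A)^2$ and taking its least element. Label $v'$ by a uniform element of $J_{v'}$. Use an arbitrary label when no element is obtained. An edge is satisfied with probability at least $p_{vv'}\nu\tau/d$, so $\mathbb E\,p_{vv'}\le\zeta d/(\nu\tau)$. The left side of (7) is therefore at most
$$2^dd\sqrt\tau/\nu+\sqrt{\zeta d/(\nu\tau)}.$$
Choosing first $\tau$ and then $\zeta$ small proves (7).

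*Step 4: a sparse template.* Given $\xi\in(0,1)$, set
$$D=\lceil9d/\xi^2\rceil,\qquad \nu=\frac1{2Dd^3},\qquad \delta_1=2^{-d}\xi/3,$$
$$s_0=\lceil2\log N\rceil,\qquad M=Ns_0^2(Dd)^{s_0}.$$
Note that $M$ is polynomial in $N$. The columns are the disjoint union of the sets $W_c\times[M]$. Create $DNM$ independent rows. Each row runs the experiment, picks independent uniform indices $i_1,\dots,i_d\in[M]$, and has label $y_c$ in column $(w_c,i_c)$ for each $c$.

These entries form a bipartite graph between rows and columns. Delete every row that lies on a cycle with at most $s_0$ rows; breadth-first search finds them in polynomial time. The template is the uniform distribution on the remaining entries.

We count the cycles with $s\ge2$ rows. There are at most $(DNM)^sd^s$ choices of the ordered rows and of the positions of the shared columns. Each row after the first hits the required column of its predecessor with probability $1/(NM)$. The last row must also match the first in a different position, and its index there agrees with probability $1/M$. The expected number of cycles is thus at most $N(Dd)^s$. By the choice of $M$, with probability $1-o(1)$ only an $o(1)$ fraction of the rows is deleted.

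*Step 5: exact realizability.* Suppose the formula is satisfiable. By (6) and the same count, the expected number of cycles with $s$ rows, all spoiled, is at most
$$N(Dd)^s(d^2\nu)^{s-1}=NDd\,2^{-(s-1)}.$$
The sum over $s>s_0$ is at most $2Dd/N$. So with probability $1-o(1)$, the entries of the surviving spoiled rows form a forest. Working outward from a root in each tree, we can give the rows and columns signs $\phi$ such that each of these entries equals $\phi(\text{row})\phi(\text{column})$. Columns outside the forest receive $+1$.

Give column $(w_c,i)$ the type $(c,F(w_c),\phi)$. Give an unspoiled row its codeword (5) as its type, and give a spoiled row its sign. Every label is then determined by the two types. There are at most $2d+2\le\kappa$ row types and $4d\le\kappa$ column types, so the template is $0$-realizable.

*Step 6: hardness.* Suppose the formula is unsatisfiable, and fix a pattern $g$. Apply (7) with $F_c(w)=\mathbb E_i\,g(w,i)$. For a random row, the vector $(y_cg(w_c,i_c))_c$ has bias at most $\delta_1$ on every nontrivial parity. It is therefore within total variation distance $2^d\delta_1=\xi/3$ of uniform. Since $e_g$ is the fraction of entries $-1$ in this vector,
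$$\Pr[e_g\le j/d]\le\Pr[Z\le j/d]+\xi/3\qquad(0\le j<d).$$

By Hoeffding's inequality, the fraction of sampled rows with $e_g\le j/d$ exceeds its mean by $\xi/3$ with probability at most $e^{-2dNM}$. There are $2^{dNM}$ patterns and $d$ thresholds. So with probability $1-o(1)$, after the deletions,
$$\Pr_u[e_g(u)\le x]\le\Pr[Z\le x]+\xi\qquad\text{for all $g$ and $x$.}$$
Both probabilities equal 1 for $x\ge1$. Integrating over $0\le x\le s$ gives (2). □

### 5.3 Gaussian Barriers

Let $G$ be a standard Gaussian variable.

**Lemma 5.3** *Let $q$ be a power of two with $16\le q\le\kappa$. Put*
$$\rho_1=\frac{\sqrt q}{q-2},\qquad\rho_2=\frac2{\sqrt{q-4}},\qquad\sigma_t=\frac{\rho_t}{\sqrt{1-\rho_t^2}}.$$
*Then $\Phi(-\sigma_2G)$ is a barrier for almost pure relations, and under (P) for pure relations. Under (U), $\Phi(-\sigma_1G)$ is a barrier for almost pure relations.*

(Proof) For standard Gaussians $G,G'$ with correlation $\rho$, define
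$$\Gamma_\rho(p,p')=\Pr[G\le\Phi^{-1}(p),\ G'\ge\Phi^{-1}(1-p')].$$
We use the following result of Mossel [Mos10, Theorem 1.14 and Proposition 1.15]. Let $(a_i,\mathbf c_i)$, $i\in[L]$, be independent pairs with finite ranges. Suppose that every atom has probability at least $\mu_0>0$, and that every pair has maximal correlation at most $\rho<1$. For every $\xi>0$ there is a $\tau=\tau(\mu_0,\rho,\xi)>0$ such that, for all $[0,1]$-valued $f$ and $\psi$,
$$\max_i\min\big(\mathrm{Inf}_i f,\mathrm{Inf}_i\psi\big)\le\tau\quad\Longrightarrow\quad\mathbb E[f(a)\psi(\mathbf c)]\ge\Gamma_\rho(\mathbb Ef,\mathbb E\psi)-\xi/4.\tag{8}$$
Here $\mathrm{Inf}_i$ is the expected variance in coordinate $i$ given the others. We also use two facts about Efron–Stein components from [Mos10, Section 2]:
$$\mathbb E[f\psi]=\sum_S\mathbb E[f_S\psi_S],\qquad|\mathbb E[f_S\psi_S]|\le\rho^{|S|}\|f_S\|_2\|\psi_S\|_2.\tag{9}$$

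*The basic distribution.* Fix $t\in\{1,2\}$ and write $\rho=\rho_t$. Let $\Omega$ be the set of nonzero vectors in $\mathbb F_2^{\log q}$, and put $B(a,c)=(-1)^{a\cdot c}$. For $0\le r\le t$ and $y=\pm1$, define $P_{r,y}$ as follows. Pick independent uniform $c_1,\dots,c_r\in\Omega$. Then pick $a\in\Omega$ uniformly subject to $B(a,c_1)=\dots=B(a,c_r)=y$. Two distinct nonzero vectors are linearly independent, so there are at least $q2^{-t}-1$ choices of $a$.

The distribution is preserved when an invertible matrix acts on $a$ and its inverse transpose acts on the $c_j$. This action is doubly transitive on $\Omega$. Hence $a$ is uniform. Moreover, the chain $a\to(c_1,\dots,c_r)\to a'$ has a constant diagonal entry $p_0\le1/(q2^{-t}-1)$ and constant off-diagonal entries. The squared maximal correlation is the nontrivial eigenvalue of this chain, namely
$$\frac{(q-1)p_0-1}{q-2}.$$
For $t=1$ this is at most $q/(q-2)^2$. For $t=2$ it is at most $p_0\le4/(q-4)$. In both cases the maximal correlation is at most $\rho$.

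*The template.* Take a $t$-to-1 game from (T), (P) or (U), as appropriate. Pick an edge $(v,v')$ and a uniform label $y$. Independently for each $i\in[L]$, draw $a_i$ and the block $\mathbf c_i=(c_j)_{j\in\pi^{-1}(i)}$ from $P_{|\pi^{-1}(i)|,y}$. Output the row $(v,a)$, the column $(v',c)$ and the label $y$. Given the edge and $y$, each of $a\in\Omega^L$ and $c\in\Omega^{L'}$ is uniform.

Given a labeling $\Lambda$, assign the types $a_{\Lambda(v)}$ and $c_{\Lambda(v')}$. On a satisfied edge, $B$ of these two types equals $y$. There are $q-1\le\kappa$ types on each side. Satisfiable formulas thus give $\zeta$-realizable templates, and $0$-realizable ones under (P).

*Hardness.* Suppose the value is at most $\zeta$, and let $Z=\Phi(-\sigma_tG)$. Fix a pattern $g$ and a number $s\ge0$. Define
$$f_v(a)=\mathbf 1[e_g(v,a)<s],\qquad\psi_{v'}(c)=\mathbf 1[g(v',c)=-1].$$
Then
$$\mathbb E(s-e_g)_+=\mathbb E\big[f_v(a)\big(s-\mathbf 1[g(v',c)\ne y]\big)\big].\tag{10}$$

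Consider smoothing two functions by resampling each $a_i$, and each whole block $\mathbf c_i$, with probability $\nu$. By (9), this changes the expectation of their product by at most $\max_{i\ge1}\rho^i(1-(1-\nu)^{2i})$. Choose $\nu>0$ so that this is at most $\xi/4$.

For a $[0,1]$-valued function $\varphi$ on a power of $\Omega$, put
$$I_j(\varphi)=\sum_{S\ni j}(1-\nu)^{|S|}\|\varphi_S\|_2^2,$$
where the components are taken with respect to single coordinates. Then $\sum_jI_j(\varphi)\le1/\nu$. The smoothed $f_v$ has $i$-th influence at most $I_i(f_v)$. Since $2|\pi(S)|\ge|S|$, the influence of block $i$ on the smoothed $\psi_{v'}$ is at most $\sum_{j\in\pi^{-1}(i)}I_j(\psi_{v'})$.

Call an edge *decodable* if some $j$ has $I_j(\psi_{v'})>\tau/2$ and $I_{\pi(j)}(f_v)>\tau$. At most $1/(\nu\tau)$ labels of $v$ and $2/(\nu\tau)$ labels of $v'$ pass these thresholds. Choosing among them at random shows that decodable edges have probability at most $2\zeta/(\nu\tau)^2$. This is at most $\xi/2$ when $\zeta$ is small.

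Fix an edge that is not decodable, and put $p=\mathbb Ef_v$ and $p'=\mathbb E\psi_{v'}$. Apply (8) to the smoothed functions, using $\psi_{v'}$ when $y=1$ and $1-\psi_{v'}$ when $y=-1$. We obtain
$$\mathbb E\big[f_v\mathbf 1[g\ne y]\big]\ge\frac{\Gamma_\rho(p,p')+\Gamma_\rho(p,1-p')}2-\frac\xi2\ge\Gamma_\rho(p,1/2)-\frac\xi2.$$
The last step uses convexity of $\Gamma_\rho$ in its second argument. Indeed, its derivative is $\Pr[G\le\Phi^{-1}(p)\mid G'=\Phi^{-1}(1-p')]$, which is nondecreasing in $p'$. Furthermore,
$$sp-\Gamma_\rho(p,1/2)=\mathbb E\big[\mathbf 1[G\le\Phi^{-1}(p)]\,(s-\Phi(\sigma_tG))\big]\le\mathbb E(s-Z)_+.$$
So this edge contributes at most $\mathbb E(s-Z)_++\xi/2$ to (10). A decodable edge contributes at most $s\le\mathbb E(s-Z)_++1$. Averaging over the edges gives (2). □

### 5.4 Completion of the Proof

It remains to verify (3) for the two kinds of barrier.

For part (a), let $d$ be the power of two with $\kappa/8<d\le\kappa/4$, and take $Z$ from Lemma 5.2. Put $\Delta=2\sqrt{b/\kappa}$, $\varepsilon=1/2-\Delta$ and $\theta=4d\Delta$. Hoeffding's lemma gives
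$$\mathbb E\,e^{\theta(\varepsilon-Z)}\le e^{-2d\Delta^2}<e^{-b}<2^{-b}.$$
Lemma 5.1 now proves (a).

Next let $Z=\Phi(-\sigma G)$. Put $\lambda=\sqrt{2b\ln2}$, $x_0=\lambda+1/2$ and $\varepsilon=\Phi(-\sigma x_0)$. The function $x\mapsto\Phi(-\sigma x)$ is decreasing, and it is convex for $x\ge0$. If $-c$ is its slope at $x_0$, then
$$Z\ge\Phi(-\sigma G_+)\ge\varepsilon-c(G_+-x_0).$$
Take $\theta=\lambda/c$. The variable $G_+$ is a 1-Lipschitz function of $G$ with mean $1/\sqrt{2\pi}<1/2$. Gaussian concentration gives
$$\mathbb E\,e^{\theta(\varepsilon-Z)}\le\mathbb E\,e^{\lambda(G_+-x_0)}\le e^{\lambda(\mathbb EG_+-x_0)+\lambda^2/2}<e^{-\lambda^2/2}=2^{-b}.$$
Whenever $Z$ is a barrier, Lemma 5.1 therefore shows that the best rate is at least
$$\Phi\Big(-\sigma\big(\sqrt{2b\ln2}+\tfrac12\big)\Big).\tag{11}$$

For part (b), let $q$ be the largest power of two with $q\le\kappa$. Then $\sigma_2^2=4/(q-8)\le16/\kappa$. Also $\sqrt{2b\ln2}+1/2\le\frac32\sqrt b$ for $b\ge6$. So (b) follows from Lemma 5.3 and (11).

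For part (c), take $q=k$. Then $\sigma_1\sqrt k\to1$, and with $b=\beta k$ the quantity (11) tends to $\Phi(-\sqrt{2\beta\ln2})$. Theorem 4.1 supplies the matching upper bound. This proves Theorem 5.1. □

The same templates give a statement about clustering itself.

**Corollary 5.1** *Fix $k,l\ge16$ and $K\ge2$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm, given labeled pairs consistent with a $(k,l)$-relation, always finds a relation with at most $K$ row types that agrees with at least a fraction $\frac12+2\sqrt{(\log K)/\kappa}$ of them. The number of column types in the output is unrestricted.*

(Proof) Use the entries of the template in Lemma 5.2, with $b=\log K$ and with $\varepsilon,\theta$ as in part (a). For a satisfiable formula they are consistent with a $(k,l)$-relation. For an unsatisfiable formula, a relation with row patterns $g_1,\dots,g_K$ has error $\bar e\ge\mathbb E_u\min_pe_{g_p}(u)$. By Jensen's inequality, (4) and (3), for small $\xi$,
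$$e^{-\theta\bar e}\le K\big(\mathbb E\,e^{-\theta Z}+\theta\xi\big)<e^{-\theta\varepsilon}.$$
Hence $\bar e>\varepsilon$. Measuring the error of the output decides satisfiability with probability $1-o(1)$. □

## 6 Concluding Remarks

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, efficient prediction of a $(k,l)$-relation at a fixed error rate takes $\Theta(\min(k,l))$ hypothesis bits per row in the worst case. The separation between predicting and clustering observed in [ALN95] thus has a worst-case counterpart that no algorithm or representation can remove. Rounded word vectors are optimal to within a constant factor in length, although for $k=l$ they are exponentially longer than class labels.

The lower bounds use sparse, adversarially chosen sets of pairs. They do not show that any particular corpus, or a uniformly sampled relation, is hard. They also apply to working memory, whereas our upper bounds concern only the hypothesis, since Algorithm Vectors keeps its list of examples. We do not know whether the same trade-off can be attained with total memory $O(bn)$. The exact constant for pure relations, and for square matrices, also remains open.
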